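# A Short Proof of Exact Data Augmentation for Discrete Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Order statistics of discrete distributions provide likelihoods for underdispersed counts. Fitting them by data augmentation requires sampling $D$ i.i.d. integer-valued variables given that their $r$th smallest equals an observed value $Y$. Lederman and Schein (2025) give an exact sampler for this task, and justify it through an induction on the number of ties. We give a short proof, for every rank, order, and integer-valued parent with positive mass at $Y$. It rests on one deterministic identity: once part of the sample is known, the order statistic equals $Y$ exactly when $Y$ lies between two order statistics of the remainder. The sampler's probabilities, its factorization into truncated parents, and its three early-stopping conditions can all be read off this identity. We also prove a converse. If the parent has mass below, at, and above $Y$, and at least two variables remain, those variables are conditionally independent only under the three conditions.

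## 1 Introduction

Intervals between two order statistics have been used to bracket a population quantile at least since Thompson (1936). Their coverage is found by counting the observations on either side of a fixed point, and Scheffé and Tukey (1945) showed how to keep them valid for distributions with atoms. Conditioning on an order statistic of such a distribution looks harder, since any number of observations may be tied with it (see, e.g., Gan and Bain, 1995).

This conditioning problem is central to the count models of Lederman and Schein (2025), hereafter LS. They treat an observation $Y$ as the $r$th smallest of latent i.i.d. variables $Z_1,\dots,Z_D$, and impute those variables in a *data augmentation* step (Tanner and Wong, 1987). Their main result is that the imputation can be done exactly. One labels the variables in turn as below, at, or above $Y$, using explicit probabilities (their Lemma 5.1), and draws each from the matching truncation of the parent (their Theorem 5.1). Under any of three *break conditions*, the labeling can stop and the remaining variables can be drawn i.i.d. (their Theorem 5.2).

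Most of the work in their proof lies in the explicit probabilities. The derivation uses six auxiliary lemmas, including recurrences of David and Shu (1978), and then an induction on the number of ties whose step has eight cases. Both theorems are deduced from the outcome, the second through five further cases.

This paper replaces that argument with a *bracketing identity*. Given the first $d$ labels, the conditioning event says that $Y$ lies between two order statistics of the other $D-d$ variables. Ties need no separate treatment, because their number is simply the gap between the two ranks. The probability of the event is then a coverage probability of the classical kind. The break conditions are cases in which each end of the bracket is vacuous or bounds every remaining variable, so that we are conditioning independent variables on a product set. The proof uses no induction on ties, no recurrences, and no result of LS, and it obtains the break conditions without computing any of the sampler's probabilities.

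Section 3 states the identity and the main theorem, and notes two small corrections to the statements in LS. Section 4 gives a converse to the break conditions. The algorithm and complete proofs are in the appendices.

## 2 Preliminaries

Let $Z_1,\dots,Z_D$ be i.i.d. from a *parent* PMF $f$ on $\mathbb Z$ with CDF $F$. Any parameter of the parent is fixed and omitted from the notation. For a *rank* $r\in\{1,\dots,D\}$, let $Z^{(r,D)}$ be the $r$th smallest of these variables. Fix an integer $Y$ and put

$$E=\{Z^{(r,D)}=Y\}.$$

We assume $f(Y)>0$ throughout. Since $f(Y)^D\le P(E)\le Df(Y)$, this is exactly what is needed to condition on $E$.

**Extended ranks.** For a list $\mathbf W$ of $m\ge0$ integers, let $W^{(i)}$ be its $i$th smallest entry. Set $W^{(i)}=-\infty$ for $i\le0$ and $W^{(i)}=+\infty$ for $i>m$. Then, for all integers $i$ and $y$,

$$W^{(i)}\le y\iff\text{at least } i \text{ entries of }\mathbf W\text{ are}\le y.\tag{1}$$

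When the entries are i.i.d. from $f$, this event has probability

$$F^{(i,m)}(y)=P\big(\mathrm{Binomial}(m,F(y))\ge i\big).$$

This is the usual order statistic CDF for $1\le i\le m$. It equals $1$ for $i\le0$ and $0$ for $i>m$.

**Truncation.** For $A\subseteq\mathbb Z$ of mass $f(A)>0$, let $\operatorname{trunc}_A f(z)=f(z)\,\mathbb 1(z\in A)/f(A)$. For sets $A_1,\dots,A_D$ of positive mass, independence gives

$$P(\mathbf Z_{1:D}=\mathbf z\mid\mathbf Z_{1:D}\in A_1\times\dots\times A_D)=\prod_{t=1}^D\operatorname{trunc}_{A_t}f(z_t).\tag{2}$$

**Labels.** Let $\mathbb Z_<$, $\mathbb Z_=$, and $\mathbb Z_>$ be the sets of integers below, equal to, and above $Y$. The *label* $C_t\in\{<,=,>\}$ is defined by $Z_t\in\mathbb Z_{C_t}$. The vector $\mathbf N_d$ counts the three labels, in that order, among $C_1,\dots,C_d$.

## 3 Exact Data Augmentation by Bracketing

Suppose the first $d$ labels are known, where $0\le d\le D$, and that their counts are $\mathbf n=(n_1,n_2,n_3)$. Write $\mathbf W=\mathbf Z_{d+1:D}$ for the remaining variables, and define

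$$m=D-d,\qquad j=r-n_1-n_2,\qquad k=r-n_1.$$

Since $d=n_1+n_2+n_3$, we have

$$k-j=n_2\ge0,\qquad m-j=D-r-n_3.\tag{3}$$

**Lemma 3.1 (Bracketing identity).** *On the event $\mathbf N_d=\mathbf n$,*

$$Z^{(r,D)}=Y\iff W^{(j)}\le Y\le W^{(k)}.\tag{4}$$

For example, take the median of five, and suppose that $Z_1<Y$ and $Z_2=Y$. The median equals $Y$ exactly when $Y$ lies between the smallest and second smallest of the other three variables. In general, a value below $Y$ lowers both ranks by one, a tie lowers only $j$, and a value above $Y$ changes neither. Taking the probability of the bracket gives the following.

**Corollary 3.1 (Sufficiency of the counts).** *For $0\le d\le D$, we have $P(E\mid\mathbf Z_{1:d})=P(E\mid\mathbf C_{1:d})=P(E\mid\mathbf N_d)=h(\mathbf N_d)$, where*

$$h(\mathbf n)=F^{(r-n_1-n_2,\;D-d)}(Y)-F^{(r-n_1,\;D-d)}(Y-1).\tag{5}$$

The five cases in Lemma 5.1 of LS arise from (5) as the ranks leave the range $1,\dots,m$. If $n_1\ge r$, both terms are $1$, and if $n_3\ge D-r+1$, both are $0$. Either way $h=0$. The other four cases record whether $n_2\ge r-n_1$, which makes the first term $1$, and whether $n_2\ge D-r-n_3+1$, which makes the second term $0$.

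Bayes' rule now gives the probabilities with which the sampler draws its labels. With $\mathbf e_c$ the unit vector for label $c$,

$$P(C_d=c\mid\mathbf C_{1:d-1},E)=f(\mathbb Z_c)\,\frac{h(\mathbf N_{d-1}+\mathbf e_c)}{h(\mathbf N_{d-1})}.\tag{6}$$

The sampler may stop labeling at a step $d<D$ if one of the following break conditions holds. Each comes with a set $S$ for the remaining variables.

| | Condition | Set $S$ |
|---|---|---|
| (B1) | $n_2\ge1$ and $n_1=r-1$ | $\{z\in\mathbb Z: z\ge Y\}$ |
| (B2) | $n_2\ge1$ and $n_3=D-r$ | $\{z\in\mathbb Z: z\le Y\}$ |
| (B3) | $n_2\ge\max(r-n_1,\;D-r-n_3+1)$ | $\mathbb Z$ |

LS state (B3) with equality, which is a special case. Parts (a) and (b) below are their Theorems 5.1 and 5.2, and part (c) is the correctness of their algorithm.

**Theorem 3.1 (Exact simulation and break conditions; Lederman and Schein, 2025).** *Let $f$ be any PMF on $\mathbb Z$, let $1\le r\le D$, and let $f(Y)>0$. Call a label string $\mathbf c_{1:d}$ feasible if $P(\mathbf C_{1:d}=\mathbf c_{1:d},\,E)>0$.*

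*(a) Given $\mathbf C_{1:D}$, the sample $\mathbf Z_{1:D}$ is independent of $E$. For every feasible $\mathbf c_{1:D}$,*

$$P(\mathbf Z_{1:D}=\mathbf z\mid\mathbf C_{1:D}=\mathbf c_{1:D},E)=P(\mathbf Z_{1:D}=\mathbf z\mid\mathbf C_{1:D}=\mathbf c_{1:D})=\prod_{t=1}^D\operatorname{trunc}_{\mathbb Z_{c_t}}f(z_t).$$

*(b) If $d<D$ and the counts of a feasible $\mathbf c_{1:d}$ satisfy a break condition with set $S$, then*

$$P(\mathbf Z_{1:D}=\mathbf z\mid\mathbf C_{1:d}=\mathbf c_{1:d},E)=\prod_{t\le d}\operatorname{trunc}_{\mathbb Z_{c_t}}f(z_t)\;\prod_{t>d}\operatorname{trunc}_Sf(z_t).$$

*(c) Drawing labels from $P(\mathbf C_{1:D}\mid E)$ and then values as in (a) yields an exact sample from $P(\mathbf Z_{1:D}\mid E)$. So does the sequential Algorithm A.1, with or without its break step.*

The reason for (a) and (b) is the same. In both, the bracket (4) makes the conditioning event a product set, to which (2) applies.

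**Remark 3.1 (Two corrections to the printed statements).** Take $r=D=2$, $d=1$, $Z_1=Y$, and $F(Y)<1$. Then $E$ occurs exactly when $Z_2\le Y$.

First, Lemma 5.1 of LS is printed with order $D-d+1$ where (5) has $D-d$. In this example it gives $1-(1-F(Y))^2$ instead of the correct value $F(Y)$. This is a misprint, as the derivation in their appendix leads to $D-d$.

Second, the prose of their theorems describes the sample as independent of $Z^{(r,D)}$ given the labels. This should be understood as independence of the event $E$. In that sense it holds in (a) and under (B3), where the labels determine whether $E$ occurs. Under (B1) or (B2) it holds for $\mathbf Z_{1:d}$, since the bracket involves only $\mathbf W$. It can fail for the remaining variables, as the example shows. The distributions displayed in both of their theorems are correct and are the ones proved here.

## 4 Completeness of the Break Conditions

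Each break saves serial steps, so it is natural to ask whether any have been missed. With one variable left, independence is automatic, and a parent with no mass on one side of $Y$ can make an end of the bracket redundant. Outside these situations the list is complete. This result is not needed for Theorem 3.1.

**Proposition 4.1 (No further break conditions).** *Suppose that $f$ has positive mass below, at, and above $Y$. Let $\mathbf c_{1:d}$ be feasible, with $d\le D-2$. Then $Z_{d+1},\dots,Z_D$ are mutually independent given $\mathbf C_{1:d}=\mathbf c_{1:d}$ and $E$ if and only if one of (B1)–(B3) holds.*

## 5 Discussion

The labels, the sampler, and the break conditions are all due to LS, whose proof is the only earlier one we know of. They observe that removing a value strictly below or above $Y$ turns $E$ into an event of the same form for a smaller sample. Removing a tie does not, so they recover its contribution by subtraction, one tie at a time. Bracket events form a slightly larger family that is preserved by all three removals, which is why the induction disappears.

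The ingredients of our argument are classical. Equivalence (1) is the textbook route to the CDF of an order statistic, and the subtraction in (5) is the one used for the coverage of quantile intervals (David and Nagaraja, 2003, Chapters 2 and 7). Separating part of a sample and shifting the rank in the remainder is familiar from outlier models (David and Shu, 1978; Balakrishnan, 2007). Rule (6) is an instance of Doob's $h$-transform. Our contribution is the use of the bracket to derive the whole of Theorem 3.1, together with Proposition 4.1.

Other work on a sample given its order statistics concentrates on continuous parents, for which ties do not occur. Bairamov (2019) studies the joint law of sample observations and an order statistic, and derives conditional laws in the absolutely continuous case. Luciano, Robert, and Ryder (2023) impute continuous samples from observed quantiles, also by drawing from truncations of the parent.

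## Appendix A: The Sampling Algorithm

**Algorithm A.1** (the sampler of LS, in our notation).

1. Set $\mathbf N_0=(0,0,0)$.
2. For $d=1,\dots,D$:
   - Draw $C_d$ with the probabilities (6), and set $\mathbf N_d=\mathbf N_{d-1}+\mathbf e_{C_d}$.
   - Draw $Z_d\sim\operatorname{trunc}_{\mathbb Z_{C_d}}f$.
   - *Optional break step.* If $d<D$ and $\mathbf N_d$ satisfies a break condition with set $S$, draw $Z_{d+1},\dots,Z_D$ i.i.d. from $\operatorname{trunc}_Sf$ and leave the loop.
3. Return $\mathbf Z_{1:D}$.

The denominator in (6) is never zero, because $h(\mathbf N_0)=P(E)>0$ and a label leading to $h=0$ is drawn with probability zero.

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.1

Of the first $d$ variables, exactly $n_1+n_2$ are $\le Y$ and exactly $n_1$ are $\le Y-1$. Applying (1) to the full sample and then to $\mathbf W$ gives

$$
\begin{aligned}
Z^{(r,D)}\le Y&\iff\text{at least } j \text{ entries of }\mathbf W\text{ are}\le Y&&\iff W^{(j)}\le Y,\\
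Z^{(r,D)}\le Y-1&\iff\text{at least } k \text{ entries of }\mathbf W\text{ are}\le Y-1&&\iff W^{(k)}\le Y-1.
\end{aligned}
$$

The event $E$ occurs exactly when the first line holds and the second fails. This is (4). ∎

### B.2 Proof of Corollary 3.1

Since $j\le k$, the event $\{W^{(k)}\le Y-1\}$ is contained in $\{W^{(j)}\le Y\}$. The bracket event in (4) is their difference, so it has probability $F^{(j,m)}(Y)-F^{(k,m)}(Y-1)=h(\mathbf n)$. As $\mathbf W$ is independent of $\mathbf Z_{1:d}$, we obtain $P(E\mid\mathbf Z_{1:d})=h(\mathbf N_d)$. Taking conditional expectations given $\mathbf C_{1:d}$ or $\mathbf N_d$ leaves the right side unchanged. ∎

### B.3 Proof of Theorem 3.1

**(a)** When $d=D$, the list $\mathbf W$ is empty and the bracket reads $j\le0<k$. The labels therefore determine whether $E$ occurs, which gives the conditional independence. For feasible $\mathbf c_{1:D}$ it follows that

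$$\{\mathbf C_{1:D}=\mathbf c_{1:D}\}\cap E=\{\mathbf C_{1:D}=\mathbf c_{1:D}\}=\{\mathbf Z_{1:D}\in\mathbb Z_{c_1}\times\dots\times\mathbb Z_{c_D}\}.$$

Now apply (2).

**(b)** Use $k=r-n_1$ and (3) to rewrite each condition in terms of ranks, and substitute into (4):

| | Equivalent condition on ranks | The bracket becomes |
|---|---|---|
| (B1) | $j\le0$ and $k=1$ | $-\infty\le Y\le\min\mathbf W$ |
| (B2) | $j=m$ and $k>m$ | $\max\mathbf W\le Y\le+\infty$ |
| (B3) | $j\le0$ and $k>m$ | $-\infty\le Y\le+\infty$ |

In every row, the bracket says exactly that all entries of $\mathbf W$ lie in $S$. Hence

$$\{\mathbf C_{1:d}=\mathbf c_{1:d}\}\cap E=\{\mathbf Z_{1:D}\in\mathbb Z_{c_1}\times\dots\times\mathbb Z_{c_d}\times S^{m}\},$$

and (2) applies again.

**(c)** The first claim follows from (a) and the law of total probability. For the algorithm, cut each full label string at its first break, leaving it whole if there is none or if breaks are disabled. Call the resulting strings *terminal*. A break depends only on the labels seen so far, so the events $\{\mathbf C_{1:d}=\mathbf c_{1:d}\}$ for terminal strings partition the sample space.

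By (6) and the chain rule, the algorithm produces the terminal string $\mathbf c_{1:d}$ with probability $P(\mathbf C_{1:d}=\mathbf c_{1:d}\mid E)$. Given that string, its output has the product law in (a) or (b), which is $P(\mathbf Z_{1:D}\mid\mathbf C_{1:d}=\mathbf c_{1:d},E)$. Summing over feasible terminal strings gives $P(\mathbf Z_{1:D}\mid E)$. ∎

## Appendix C: Proof for Section 4

*Proof of Proposition 4.1.* Each break condition implies independence by Theorem 3.1(b). For the converse, Lemma 3.1 shows that the conditional law of $\mathbf W$ is that of $m$ i.i.d. draws from $f$ given the bracket (4). Feasibility forces $j\le m$ and $k\ge1$. Assume that the entries are independent under this law.

Suppose $2\le k\le m$. A list with any one entry below $Y$ and the others equal to $Y$ satisfies the bracket. Thus each entry is below $Y$ with positive conditional probability. By independence, all entries are then below $Y$ together with positive conditional probability, contradicting $Y\le W^{(k)}$. Hence $k=1$ or $k>m$.

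Suppose $1\le j\le m-1$. A list with any one entry above $Y$ and the others equal to $Y$ satisfies the bracket, while a list with all entries above $Y$ does not. The same contradiction follows, so $j=m$ or $j\le0$.

Of the four combinations, $j=m$ and $k=1$ is impossible, since $j\le k$ and $m\ge2$. The other three are the rows of the table in Appendix B.3. ∎
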